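# LARGE BANDWIDTH LOCAL LIKELIHOOD DENSITY ESTIMATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract**

In fixed dimension, a local likelihood density estimator with a large bandwidth $h$ is a small perturbation of the parametric fit. We show that this is no longer so when the dimension $d$ is large. We work with the Gaussian kernel and the Kullback–Leibler risk. Suppose the model is $N(\theta,I_d)$ and the true density is a normal mixture over a bi-Lipschitz image of a subset of $[0,1]^s$. If $d\ge n^{4/(2+s)}\log(nd)$, the normalized T-version with a bandwidth tending to infinity attains the minimax rate $n^{-2/(2+s)}$ per coordinate. The Gaussian kernel estimator and the parametric estimator are both inconsistent on this class. If the normal model is correct and $\log n=o(d)$, consistency per coordinate begins at the sharp threshold $h^4=3d/(4\log n)$. In an example, the T-version beats the U- and C-versions by a power of $n$ when each is optimized over $h^4\ge d\log(nd)$. For product exponential families with bounded support and compact parameter range, the T-version can be worse than maximum likelihood, and we give a modification that attains the minimax rate.

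*Key words and phrases.* High dimension, local likelihood, large bandwidth, minimax rate, mixture, normalizing constant.

## 1. Introduction

A local likelihood density estimator fits a parametric model afresh at each point $x$, giving weight $K((x-X_i)/h)$ to the observation $X_i$. The method is due to Copas (1995), Loader (1996) and Hjort and Jones (1996). It moves from kernel smoothing at small $h$ to maximum likelihood at large $h$. A basic question is whether it can succeed in problems where both of these fail.

Eguchi and Copas (1998) placed the various proposals in one class, whose main members are the U-, C- and T-versions. Park, Kim and Jones (2002) studied the class as $h\to0$, and Park, Lee, Kim, Park and Eguchi (2006) as $h\to\infty$. In the latter work the gain over maximum likelihood is a higher order term of the risk. A large bandwidth is recommended only in a shrinking neighborhood of the model, and the U- and T-versions agree to second order. The dimension is fixed in these papers, as it is in the later multivariate theory of Strähl, Ziegel and Dümbgen (2018).

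Here we let $d$ be large, and all three conclusions change. We use the Gaussian kernel throughout. Take the model $N(\theta,I_d)$, and let $X_i\sim N(\vartheta_i,I_d)$ with unobserved, independent and identically distributed $\vartheta_i$ of norm $O(\sqrt d)$. For $\log n\le d$ and $h^4\ge d\log(nd)$, we show that the risk of the normalized T-version is, up to an explicit error,

$$
\frac12E\Big\|\sum_iw_i^0\vartheta_i-\vartheta_0\Big\|^2+\frac d2E\sum_i(w_i^0)^2-\mathcal I,\qquad w_i^0\propto K\Big(\frac{\vartheta_0-\vartheta_i}h\Big).\tag{1.1}
$$

Here $\vartheta_0$ is a further copy of $\vartheta_1$, and $\mathcal I$ is the mutual information between $X_1$ and $\vartheta_1$. The first two terms are the risk of a kernel regression on the unobserved $\vartheta_i$. Thus the estimator fits mixtures of the model, at a cost governed by the dimension of the mixing variable.

We call an estimator *consistent* if its risk is $o(d)$. On the classes we consider, the undivided minimax risk tends to infinity. We use (1.1) to prove that the classical estimator, unchanged, is minimax in rate for $s$-dimensional bi-Lipschitz mixtures when $d\ge n^{4/(2+s)}\log(nd)$. We also find how large the bandwidth must be when the normal model is correct, and we separate the three versions in an example. For bounded exponential families the weights in (1.1) acquire an extra factor, which can make localization harmful. We show how to avoid this.

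The main obstacle is the normalizing constant, an integral over $\mathbb R^d$ for which the fixed-dimension expansions are not available. We bound it on both sides for every data set. The upper bound follows ideas from universal coding; for normal models see Vitale (1996) and Mourtada (2023). The lower bound is a fixed point argument, suggested by the contact set method of Alexandrov, Bakelman and Pucci.

The closest work we know is that of Biroli and Mézard (2024). They analyze the kernel estimator with $(\log n)/d$ fixed by means of Derrida's (1981) random energy model, and our threshold has the same mechanism. El Karoui (2010) showed that kernel weights computed from noisy high-dimensional data approximate those of the signals. Related ideas appear in the neighborhood smoothing of Zhang, Levina and Zhu (2017). The distortion of neighborhoods by unequal variances was noted by Hall, Marron and Neeman (2005) and Landa, Coifman and Kluger (2021). For normal mixtures, sharp Hellinger rates are known when $d$ is fixed (Wang and Li, 2026) or the number of components is fixed (Doss, Wu, Yang and Zhou, 2023). Neither is fixed here.

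Section 2 defines the estimators and bounds their normalizing constants. Section 3 derives the risk formula. Section 4 treats optimality, the threshold and bounded families, and Section 5 compares the three versions. The longer proofs are in the appendix.

## 2. Preliminaries

Let $\nu$ be a nondegenerate distribution on $\mathbb R$, and put $A(a)=\log\int e^{ay}\nu(dy)$. The model is

$$
f(x,\theta)=\exp\sum_{j=1}^d\{\theta_jx_j-A(\theta_j)\},\qquad\theta\in\Theta=J^d .
$$

Densities and their integrals refer to $\nu^d$. We consider two cases.

**(N)** $\nu=N(0,1)$ and $J=\mathbb R$, so that the model is $N(\theta,I_d)$.

**(B)** $\nu$ has bounded support and $J$ is a compact interval with nonempty interior. An example is the independence model for binary data.

Write $\mu(\theta)=(A'(\theta_j))_j$ and $V(\theta)=\sum_jA''(\theta_j)$. Let $D(\theta,\theta')=\mathrm{KL}\{f(\cdot,\theta),f(\cdot,\theta')\}$, where $\mathrm{KL}(g,f)=\int g\log(g/f)$. For $m\in\mathbb R^d$, let $\psi(m)$ maximize $f(m,\cdot)$ over $\Theta$. Then $\psi(\mu(\theta))=\theta$, and $\psi$ acts coordinatewise and is nondecreasing. Since $A''$ is bounded above and away from zero on $J$, the maps $\psi$ and $\mu$ are Lipschitz and $D(\theta,\theta')\asymp\|\theta-\theta'\|^2$.

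The constants $c,C$, and those implicit in $O$ and $\asymp$, depend only on $\nu$, $J$ and the numbers $M,s$ introduced below. We assume $n,d\ge2$.

Let $X_1,\dots,X_n$ be a sample from $g$. Put $K(z)=e^{-\|z\|^2/2}$, $t=h^{-2}$ and $K_i(x)=K((x-X_i)/h)$, and define

$$
\hat p(x)=\frac1n\sum_iK_i(x),\quad w_i(x)=\frac{K_i(x)}{n\hat p(x)},\quad\hat m(x)=\sum_iw_i(x)X_i,\quad v(x,\theta)=E_\theta K_1(x).
$$

The estimating equation of Eguchi and Copas (1998) becomes

$$
\hat p\,\{\hat m-\mu(\theta)\}=\xi(\hat p,v)\,\nabla_\theta v ,\tag{2.1}
$$

where $\xi(p,v)$ equals $1$, $(1-p)/(1-v)$ and $p/v$ for the U-, C- and T-versions. With $\hat\theta_h(x)$ specified below, put

$$
\hat f_h(x)=f(x,\hat\theta_h(x)),\quad Z_h=\int\hat f_h,\quad\hat g_h=\hat f_h/Z_h,\quad R(h)=E\,\mathrm{KL}(g,\hat g_h).
$$

The value $h=\infty$ gives the maximum likelihood estimator.

For the T-version, $\hat\theta_h(x)$ maximizes over $\Theta$ the truncated log-likelihood $\log f(\hat m,\theta)-\log v(x,\theta)$, whose stationarity equation is (2.1). In case (B) we study only this version. The maximization separates over coordinates, and each partial derivative of $\log v$ is $O(t)$ for $h\ge1$. By strong convexity of $A$, each coordinate of $\hat\theta_h-\psi(\hat m)$ is $O(t)$. Hence, on the support of $\nu^d$,

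$$
|\log\hat f_h(x)-\log f(x,\psi(\hat m(x)))|\le Ctd .\tag{2.2}
$$

In case (N), put $\tau=t/(1+t)$. Then $v=(1+t)^{-d/2}\exp(-\tau\|x-\theta\|^2/2)$, and (2.1) is solved by

$$
x-\hat\theta_h=\lambda(x-\hat m),\qquad1-\lambda^{-1}=\tau\rho,\qquad\lambda\ge1 .\tag{2.3}
$$

Here $\rho$ equals $v/\hat p$, $v(1-\hat p)/\{\hat p(1-v)\}$ and $1$ for the U-, C- and T-versions. Thus $\lambda=1+t$ for the T-version.

For the other two versions and $x\ne\hat m$, $\rho$ decreases to zero in $\lambda$, so (2.3) has exactly one solution. It maximizes the local likelihood, which is $-\hat p\|\hat m-\theta\|^2/2$ plus an increasing function of $\|x-\theta\|$. If $x=\hat m$, we set $\hat\theta_h=x$.

Define $\Lambda(x)=-(2/\tau)\log\{(1+t)^{d/2}\hat p(x)\}$, so that at the solution

$$
\|x-\hat\theta_h\|^2=\Lambda(x)-(2/\tau)\log(v/\hat p).\tag{2.4}
$$

If $v\le\hat p$, then $\rho\le1$ and $\lambda\le1+t$. Therefore all three versions satisfy

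$$
\|x-\hat m\|^2\le\|x-\hat\theta_h\|^2\le\max\{(1+t)^2\|x-\hat m\|^2,\ \Lambda(x)\}.\tag{2.5}
$$

Let $H$ be the convex hull of the data and $L=\max_{1\le i\le n}\|X_i\|$. The first lemma holds for every data set.

**Lemma 1.** *(a) Let $X$ have density $f(\cdot,\theta')$ for some $\theta'\in\Theta$. With the data held fixed,*

$$
E\sup_{\theta\in\psi(H)}\pm\langle\theta,X-\mu(\theta')\rangle\le CL\sqrt{\log n},\qquad\log\int\sup_{\theta\in\psi(H)}f(\cdot,\theta)\le CL\sqrt{\log n}.
$$

*(b) If $F$ is convex on $\mathbb R^d$ with a bounded continuous gradient, then $\int f(x,\psi(\nabla F(x)))\,\nu^d(dx)\ge1$.*

The local mean $\hat m$ is the gradient of the convex function $F(x)=h^2\log\sum_i\exp(t\langle x,X_i\rangle-t\|X_i\|^2/2)$. In case (N), substitute $y=(1+t)x$ in the integral $Z_h$ and apply part (b) to $(1+t)^2F(y/(1+t))$. For the T-version and all $h>0$, this gives

$$
\log Z_h\ge-d\log(1+t).\tag{2.6}
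$$

Combining Lemma 1 with (2.2), (2.5) and (2.6), we find for the T-version, in both cases and for $h\ge1$, that

$$
-Ctd\le\log Z_h\le C(L\sqrt{\log n}+td).\tag{2.7}
$$

By (2.5), the upper bound also holds for the U- and C-versions in case (N).

**Assumptions.**

(A1) $\log n\le d$.

(A2) $g=f_\pi:=\int f(\cdot,\theta)\,\pi(d\theta)$, where $\|\mu(\theta)\|^2\le Md$ on the support of $\pi$.

Under (A2), let $(\vartheta_i,X_i)$, $0\le i\le n$, be independent pairs with $\vartheta_i\sim\pi$ and $X_i\mid\vartheta_i\sim f(\cdot,\vartheta_i)$. The point $X_0$ is used only to evaluate the risk. When $w_i$, $\hat m$ or $\hat\theta_h$ appears below without an argument, it is evaluated at $X_0$. Put $\mu_i=\mu(\vartheta_i)$, $V_i=V(\vartheta_i)$, $e_i=X_i-\mu_i$ and

$$
\Delta=\{d\log(nd)\}^{1/2}.
$$

Note that $td\le\Delta$ when $h^2\ge\Delta$.

**Lemma 2.** *Under (A1) and (A2), $E\max_{0\le i\le n}\|X_i\|^4\le Cd^2$. There is an event $\mathcal E$ with $P(\mathcal E^c)\le(nd)^{-4}$ on which, for all $a,b\in\mathbb R^{n+1}$,*

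$$
\Big\|\sum_{i=0}^n(a_ie_i+b_i\mu_i)\Big\|^2=\sum_{i=0}^na_i^2V_i+\Big\|\sum_{i=0}^nb_i\mu_i\Big\|^2+O\{\Delta\|a\|_1(\|a\|_1+\|b\|_1)\}.\tag{2.8}
$$

By the Cauchy–Schwarz inequality, a quantity bounded by $C(d+\max_i\|X_i\|^2)$ contributes $O(1)$ to an expectation on $\mathcal E^c$. We use this without comment. For $h\ge1$ it covers all terms of (2.5) at $x=X_0$, since $\Lambda(x)\le2\max_i\|x-X_i\|^2$.

## 3. Risk analysis

For $1\le i\le n$, define the latent weights and the corresponding local mean by

$$
\kappa_i=\exp\Big\{-\frac{\|\mu_i-\mu_0\|^2+V_i-V_0}{2h^2}\Big\},\qquad w_i^0=\frac{\kappa_i}{\sum_j\kappa_j},\qquad m^0=\sum_iw_i^0X_i .
$$

Then $R^0(h)=E\,D(\vartheta_0,\psi(m^0))$ is the risk of a local likelihood regression whose weights use the unobserved variables. Put

$$
S=\sum_i\{w_i^0\|\mu_i-\mu_0\|^2+d(w_i^0)^2\},\qquad\mathcal I=E\log\frac{f(X_0,\vartheta_0)}{g(X_0)}\ge0 .
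$$

**Theorem 1.** *Assume (A1), (A2) and $\Delta\le h^2\le\infty$. In cases (N) and (B), the T-version satisfies*

$$
|R(h)-R^0(h)+\mathcal I|\le C\Delta\,(1+h^{-2}ES).
$$

In case (N), $V_i=d$ and $R^0(h)-\mathcal I$ is exactly (1.1). For that model we also have a bound that covers all three versions.

**Theorem 2.** *Assume (N), (A1), (A2) and $h^2\ge\Delta$. Suppose the support of $\pi$ is covered by $N(h)$ sets of diameter at most $h$. Then the U-, C- and T-versions satisfy*

$$
R(h)\le C\{h^2\log n+dN(h)/n\}.
$$

For example, for a mixture of $k$ components the risk at $h^2=\Delta$ is $O(\Delta\log n+dk/n)$. No separation between the components is needed, and the estimator does not use $k$.

**Proof of Theorem 1.** We have $R(h)=E\log\{g(X_0)/\hat f_h(X_0)\}+E\log Z_h$. By (2.7), the last term is $O(\Delta+td)$. By (2.2) or (2.3), replacing $\hat\theta_h$ by $\psi(\hat m)$ changes the first term by $O(td)$. Moreover,

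$$
\log\frac{f(X_0,\vartheta_0)}{f(X_0,\psi(\hat m))}=D(\vartheta_0,\psi(\hat m))+\langle\vartheta_0-\psi(\hat m),e_0\rangle .
$$

Lemma 1(a), applied given $\vartheta_0$ and the data, shows that the inner product has expectation $O(\Delta)$. Thus, for all $h\ge1$,

$$
R(h)=E\,D(\vartheta_0,\psi(\hat m))-\mathcal I+O(\Delta+td).\tag{3.1}
$$

Let $\eta=\Delta/h^2\le1$. On $\mathcal E$,

$$
\|X_i-X_0\|^2=\|\mu_i-\mu_0\|^2+V_i+V_0+O(\Delta).\tag{3.2}
$$

Hence $w_i=w_i^0e^{O(\eta)}$. We may write $\hat m-m^0=\sum_i(w_i-w_i^0)(e_i+\mu_i-\mu_0)$, so (2.8) and the Cauchy–Schwarz inequality give

$$
\|\hat m-m^0\|^2\le C\eta^2(S+\Delta),\qquad\|m^0-\mu_0\|^2\le C(S+\Delta).\tag{3.3}
$$

The gradient of $D(\vartheta_0,\cdot)$ at $\theta$ is $\mu(\theta)-\mu_0$, and $\mu$ and $\psi$ are Lipschitz. So on $\mathcal E$ the quantities $D(\vartheta_0,\psi(\hat m))$ and $D(\vartheta_0,\psi(m^0))$ differ by at most $C\eta(S+\Delta)$. Taking expectations completes the proof. ∎

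**Proof of Theorem 2.** In case (N), every version satisfies

$$
R(h)=\tfrac12E(\|X_0-\hat\theta_h\|^2-d)-\mathcal I+E\log Z_h .\tag{3.4}
$$

On $\mathcal E$, (2.8) gives

$$
\|X_0-\hat m\|^2=d+d\sum_iw_i^2+\Big\|\sum_iw_i\vartheta_i-\vartheta_0\Big\|^2+O(\Delta).\tag{3.5}
$$

Let $\bar\kappa=n^{-1}\sum_i\kappa_i$. By (3.2), $\hat p(X_0)=\bar\kappa\exp\{-td+O(t\Delta)\}$. Since $h^2\log(1/\bar\kappa)\le2Md$, we obtain for $h\ge1$

$$
\Lambda(X_0)=d+2h^2\log(1/\bar\kappa)+O(\Delta+td).\tag{3.6}
$$

Jensen's inequality gives $\sum_iw_i^0\|\vartheta_i-\vartheta_0\|^2\le2h^2\log(1/\bar\kappa)$. Using $w_i\le Cw_i^0$, (2.5) and (2.7), we conclude that

$$
R(h)\le C\,E\{h^2\log(1/\bar\kappa)+d\max_iw_i^0\}+C\Delta .
$$

Make the covering sets disjoint, and let $N_0$ count the $i\ge1$ for which $\vartheta_i$ lies in the same set as $\vartheta_0$. If $N_0\ge1$, then $n\bar\kappa\ge e^{-1/2}N_0$. If $N_0=0$, the expression in braces is $O(d)$. In either case it is at most $C\{h^2\log n+d/(N_0+1)\}$.

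A binomial variable $B$ with parameters $n,p$ satisfies

$$
E(B+1)^{-1}\le\{(n+1)p\}^{-1}.\tag{3.7}
$$

Hence $E(N_0+1)^{-1}\le N(h)/n$, which proves the theorem. ∎

**Remark 1 (approximate mixture structure is necessary).** Let $g$ be arbitrary with $EL^2\le Md$, and let $h\to\infty$ and $\log n=o(d)$. If the T-version is consistent, then $\mathrm{KL}(g,f_\pi)=o(d)$ for some $\pi$ with $e^{o(d)}$ atoms.

To see this, note that by Maurey's sampling argument each point of $H$ is within $L/\sqrt q$ of an average of $q$ data points. Let $\pi$ be uniform on the images under $\psi$ of the $n^q$ such averages. Then

$$
\log f_\pi(x)\ge\log f(x,\psi(\hat m(x)))-q\log n-CL(\|x\|+L+\sqrt d)/\sqrt q .
$$

By (2.2) or (2.5), and the lower bound in (2.7), $E\,\mathrm{KL}(g,f_\pi)\le R(h)+Ctd+q\log n+Cd/\sqrt q$. Now let $q\to\infty$ slowly.

## 4. Comparison and optimal bandwidth

Let $\mathcal G_s$ consist of the densities satisfying (A2) for which $\pi$ is the law of $\vartheta(u)$. Here $u$ has an arbitrary distribution on a subset of $[0,1]^s$, and on that subset

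$$
M^{-1}d\|u-u'\|^2\le\|\vartheta(u)-\vartheta(u')\|^2\le Md\|u-u'\|^2 .\tag{4.1}
$$

These are nonlinear factor models with $s$ factors, whose mean square effect per coordinate is of order one. Put $r_n=n^{-1/(2+s)}$. We consider dimensions for which

$$
d\ge n^{4/(2+s)}\log(nd),\qquad\text{that is,}\qquad dr_n^2\ge\Delta .\tag{4.2}
$$

This condition implies (A1).

**Theorem 3.** *Assume (4.2), and let $M$ and $n$ exceed constants depending on $\nu,J,s$.*

*(a) In cases (N) and (B), every estimator $\hat g$ has $\sup_{g\in\mathcal G_s}E\,\mathrm{KL}(g,\hat g)\ge c\,d\,n^{-2/(2+s)}$.*

*(b) In case (N), the T-version with $h^2=d\,n^{-2/(2+s)}$ has $\sup_{g\in\mathcal G_s}R(h)\le C\,d\,n^{-2/(2+s)}$. The U- and C-versions satisfy this bound with an extra factor $\log n$.*

The bandwidth in (b) is at least $d^{1/4}$. It tends to infinity even though $g$ may be at divergence of order $d$ from the model. Part (a) is proved in the appendix.

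**Proof of (b).** The claim for the U- and C-versions follows from Theorem 2. For the T-version we have $R^0(h)\le ES/2$, so by Theorem 1 it suffices to show that $ES\le Ch^2$. We use a counting argument in the manner of Stone (1977).

Divide $[0,1]^s$ into $O(r_n^{-s})$ cubes of side $r_n$, indexed by $l\in\mathbb Z^s$ and having probabilities $P_l$. Write $\vartheta_i=\vartheta(u_i)$, and let $N_0$ count the $u_i$, $i\ge1$, in the cube of $u_0$. Then $\sum_i\kappa_i\ge cN_0$. By (3.7), the second part of $S$ and the event $N_0=0$ together contribute at most $Cdr_n^{-s}/n=Ch^2$.

If $u_0$ and $u_i$ lie in cubes $l$ and $l'$, then by (4.1)

$$
\kappa_i\|\vartheta_i-\vartheta_0\|^2\le Ch^2\kappa_i^{1/2}\le Ch^2e^{-c\|l-l'\|^2}.
$$

Apply (3.7) to the other $n-1$ observations. The remaining contribution to $ES$ is at most

$$
Ch^2\sum_{l:P_l>0}\ \sum_{l'}\frac{nP_lP_{l'}}{nP_l}\,e^{-c\|l-l'\|^2}\le Ch^2 .\qquad∎
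$$

**Remark 2 (other estimators).** Consider case (N) under (4.2), with $n\to\infty$.

The parametric estimator is inconsistent on $\mathcal G_s$. Indeed $\mathrm{KL}\{g,f(\cdot,\theta)\}\ge\frac12\operatorname{tr}\operatorname{cov}(\vartheta_0)-\mathcal I$ for all $\theta$, and this is at least $cd-\log2$ for a suitable two-point $\pi$.

The Gaussian kernel estimator is inconsistent at every nonrandom bandwidth $b$, even when $g$ is $N(0,I_d)$. Its Lebesgue density at $X_0$ is at most $(2\pi b^2)^{-d/2}\exp\{-\min_i\|X_0-X_i\|^2/(2b^2)\}$. Using (3.2) and optimizing over $b$ shows that its risk is at least $\{\log2-o(1)\}d/2$.

Fitting a full covariance matrix need not give the minimax rate either. We show in A.3 that some $g\in\mathcal G_s$ is at divergence at least $c\,d\cdot d^{-2/(2+s)}$ from every normal density. This is of larger order than the minimax risk when $d=o(n)$, which (4.2) allows for $s>2$.

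The next theorem shows that a large bandwidth is necessary.

**Theorem 4.** *Assume (N), and let $g$ belong to the model. Let $n\to\infty$ with $\log n=o(d)$, and put*

$$
h_c=\Big(\frac{3d}{4\log n}\Big)^{1/4}.
$$

*If $h\to\infty$ and $h^2/h_c^2\to\gamma\in[0,\infty]$, then each of the three versions satisfies*

$$
R(h)/d\to\tfrac12(1-\gamma)_+ .
$$

*If $h$ stays bounded, the T-version has $\liminf R(h)/d\ge\frac12$.*

The proof is in the appendix.

We turn to case (B). The term $V_i$ in $\kappa_i$ now favors observations from components of small variance, whichever component produced $X_0$. A remedy is to use at $x$ the best of the uncorrected local fits from all centres. Define

$$
f^*(x)=\sup_{m\in H}f(x,\psi(m)),\qquad g^*=f^*\Big/\int f^* .
$$

The range of $\hat m(\cdot)$ is dense in $H$, so $f^*(x)=\sup_yf(x,\psi(\hat m(y)))$ for every finite $h$. Thus $g^*$ is Shtarkov's (1987) normalized maximum likelihood density for the family of these local fits. It has no tuning parameter.

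**Theorem 5.** *(a) For every family in case (B), there is a mixture of two members of the model for which the T-version satisfies*

$$
\lim R(h)/d>\lim R(\infty)/d>0
$$

*whenever $n\to\infty$, $\Delta/h^2\to0$ and $h^2/d\to0$.*

*(b) In cases (N) and (B), let $g$ be any density with $EL^2\le Md$. For every $k$ and every $\pi$ on $\Theta$ with $k$ atoms,*

$$
E\,\mathrm{KL}(g,g^*)\le\mathrm{KL}(g,f_\pi)+C\{kd/n+(d\log n)^{1/2}\}.
$$

*In particular, $g^*$ attains the minimax rate on $\mathcal G_s$ for each $s$ satisfying (4.2).*

**Proof.** (a) The function $A''$ is analytic. It is not constant, because $\nu$ is not normal. Choose $a$ in the interior of $J$ with $A'''(a)\ne0$, and then $b$ near $a$ with

$$
\{A'(a)-A'(b)\}^2+A''(b)<A''(a).
$$

Let $\pi$ be uniform on the two points $(a,\dots,a)$ and $(b,\dots,b)$. For either value of $\vartheta_0$, an observation of the first type has at most $e^{-ctd}$ times the latent weight of one of the second type. Since $td\to\infty$ and $n\to\infty$, it follows that $E\|m^0-\mu(b,\dots,b)\|^2=o(d)$.

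We have $S\le Cd$ and $\mathcal I\le\log2$. So Theorem 1 gives $R(h)/d\to\frac12D_1(a,b)$, where $D_1$ is the divergence for one coordinate. It also gives

$$
R(\infty)/d\to\min_z\tfrac12\{D_1(a,z)+D_1(b,z)\}.
$$

This minimum is positive and is attained only where $A'(z)=\{A'(a)+A'(b)\}/2$. It is therefore strictly less than the value at $z=b$.

(b) Let $\theta^1,\dots,\theta^k$ be the atoms. Partition the sample space into sets $B_l$ on which $f(\cdot,\theta^l)$ is the largest of the $k$ densities, so that $f_\pi\le f(\cdot,\theta^l)$ on $B_l$. Put $P_l=P(X_1\in B_l)$. For $P_l>0$, put $m_l=E(X_1\mid X_1\in B_l)$ and $b_l=E(\|X_1\|^2\mid X_1\in B_l)$. Let $\bar X_l\in H$ be the mean of the $N_l$ observations in $B_l$, or $X_1$ if there are none.

Since $\log f(x,\theta)$ is affine in $x$,

$$
\int g\log\frac{f_\pi}{f^*}\le\sum_lP_l\log\frac{f(m_l,\psi(m_l))}{f(m_l,\psi(\bar X_l))}\le\sum_lP_l\langle\psi(m_l)-\psi(\bar X_l),m_l-\bar X_l\rangle .
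$$

The second inequality holds because $\psi(\bar X_l)$ maximizes $f(\bar X_l,\cdot)$. The right side is at most $C\sum_lP_l\|\bar X_l-m_l\|^2$.

By (3.7) and the inequality $nP_l(1-P_l)^{n-1}\le1$,

$$
P_lE\|\bar X_l-m_l\|^2\le C(b_l+d)\min(P_l,n^{-1}).
$$

The average of $\|X_i\|^2$ over a nonempty $B_l$ is at most $L^2$, so $b_lP(N_l\ge1)\le Md$. Also $P(N_l\ge1)\ge\frac12\min(nP_l,1)$. The last display is therefore at most $Cd/n$. Lemma 1(a) bounds $E\log\int f^*$, and the inequality follows.

For $g\in\mathcal G_s$, Lemma 2 gives $EL^2\le Cd$. Obtain $\pi$ by moving $u$ to one point of each cube of side $r_n$. Then $k\le Cr_n^{-s}$, and $\mathrm{KL}(g,f_\pi)\le Cdr_n^2$ by joint convexity of the divergence. ∎

## 5. A torus example

We now show that the U- and T-versions, which agree to second order in fixed dimension, can have different rates. Take case (N). Let $\pi$ put mass $\frac12$ at the origin and spread mass $\frac12$ uniformly over the torus

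$$
\sqrt d\,(\cos u_1,\sin u_1,\dots,\cos u_s,\sin u_s,0,\dots,0).
$$

Subscripts on $R$ indicate the version.

**Theorem 6.** *Let $s\ge5$, $8/(4+s)<a<1$ and $d=\lceil n^a\rceil$. For large $n$,*

$$
\inf_{h^2\ge\Delta}R_T(h)\le C\,d\,n^{-4/(4+s)},\qquad\inf_{h^2\ge\Delta}\min\{R_U(h),R_C(h)\}\ge c\,d\,n^{-b},
$$

*where $b=\max\{2/(2+s),\,4a/(4+s)\}<4/(4+s)$.*

The cause is the factor $\rho$ in (2.3). For the U- and C-versions it is large where the mixing distribution is thin, and it pushes the fitted mean away from $x$.

**Proof.** The condition on $a$ gives $\Delta=o(dn^{-4/(4+s)})$. Now $\mathcal I\le E\,\mathrm{KL}\{f(\cdot,\vartheta_0),q\}$ for every density $q$. Taking for $q$ the uniform mixture over a 1-net of the support of $\pi$ gives $\mathcal I\le C\log d$. Write $r=h/\sqrt d$ and $\bar r=\min(r,1)$.

*The T-version.* Given $\vartheta_0=0$, all points of the torus have the same $\kappa_i=e^{-s/(2r^2)}$, and their mean is zero. Except with probability $e^{-cn}$, at least $n/4$ of the $\vartheta_i$ are zero. Hence, for $h^2\ge\Delta$,

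$$
E(\|m^0\|^2\mid\vartheta_0=0)\le Cd/n,\qquad E(S\mid\vartheta_0=0)\le Ch^2 .\tag{5.1}
$$

Given $\vartheta_0$ on the torus, direct integration yields

$$
E\kappa_1\asymp E\kappa_1^2\asymp\bar r^s,\qquad E\kappa_1\|\vartheta_1-\vartheta_0\|^2\asymp d\bar r^{s+2}.
$$

By symmetry, $\bar\vartheta=E\kappa_1\vartheta_1/E\kappa_1$ is a multiple of $\vartheta_0$. Since $\langle\vartheta_0-\vartheta_1,\vartheta_0\rangle\asymp\|\vartheta_0-\vartheta_1\|^2$, we get $\|\bar\vartheta-\vartheta_0\|^2\asymp d\bar r^4$.

Let $r\ge r_n$. By Chernoff's bound, $\sum\kappa_i\asymp\sum\kappa_i^2\asymp n\bar r^s$ except with probability $C\exp(-cr_n^{-2})$. Still given $\vartheta_0$ on the torus, it follows that

$$
E\sum_i(w_i^0)^2\asymp\frac1{n\bar r^s},\qquad E\Big\|\sum_iw_i^0\vartheta_i-\bar\vartheta\Big\|^2\le\frac{Cd\bar r^2}{n\bar r^s},\qquad ES\le Ch^2 .
$$

Theorem 1 now gives

$$
R_T(h)\asymp d\{\bar r^4+(n\bar r^s)^{-1}\},\qquad r\ge r_n .\tag{5.2}
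$$

The choice $r=n^{-1/(4+s)}$ proves the first claim.

*The normalizing constant of the U- and C-versions.* Let $h^2\ge\Delta$. By Jensen's inequality,

$$
E\log Z_h\ge-\tfrac12E(\|X_0-\hat\theta_h\|^2-d\mid\vartheta_0=0).
$$

Suppose that $\vartheta_0=0$, that $\mathcal E$ holds and that $\bar\kappa\ge1/4$. Then (2.4), (2.5), (3.5) and (3.6) give $v/\hat p\le C$. Also $1-\hat p\le C\min(1,td)$ and $1-v\ge c\min(1,td)$. Thus $\rho\le C$ and $\lambda\le1+Ct$ for both versions.

By (2.8), $\|X_0-\hat m\|^2=d+\|\hat m\|^2+O(\Delta)$ in this situation. So (3.3) and (5.1) give $E\log Z_h\ge-C\Delta$. By (3.4), (2.5) and (2.7), both versions therefore satisfy

$$
R(h)\ge\tfrac12E(\|X_0-\hat\theta_h\|^2-d)-C\Delta\ge R_T(h)-C'\Delta .\tag{5.3}
$$

*Their risk.* Put $r_*=\epsilon d^{-1/(4+s)}$, where $\epsilon>0$ is a small constant. Then $r_*>r_n$ for large $n$. There are three ranges.

(i) If $r\ge r_*$, then (5.2) and (5.3) give $R(h)\ge cdn^{-4a/(4+s)}$.

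(ii) Let $r\le r_n$. The sum $\sum w_i^2$ is nondecreasing in $t$ (see A.4). At $r=r_n$ its mean is at least $cr_n^2$, since $w_i\asymp w_i^0$ on $\mathcal E$. So (2.5), (3.5) and (5.3) give $R(h)\ge cdr_n^2$.

(iii) Let $r_n\le r\le r_*$, so that $\Delta=o(h^2)$. With probability tending to $\frac12$, the point $\vartheta_0$ is on the torus, $\mathcal E$ holds and $\bar\kappa\le Cr^s$. We claim that then $\|X_0-\hat\theta_h\|^2\ge d+h^2$.

If $\lambda\ge1+r^2$, the claim follows from (3.5). Otherwise (2.3) gives $\rho\le2dr^4$. In both versions $\rho\ge v/\hat p$ when $v\ge\hat p$, so $v/\hat p\le\max(1,2dr^4)$. By (2.4) and (3.6),

$$
\|X_0-\hat\theta_h\|^2\ge d-2h^2\log\{Cr^s\max(1,2dr^4)\}-C\Delta\ge d+h^2
$$

for small $\epsilon$ and large $n$. This proves the claim.

On the rest of $\mathcal E$ we have $\|X_0-\hat\theta_h\|^2\ge d-C\Delta$. Hence (5.3) gives $R(h)\ge ch^2\ge cdr_n^2$. ∎

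## Appendix

**A.1. Proof of Lemma 1.** (a) Let $G\sim N(0,I_d)$, and put $\omega(T)=E\sup_{\theta\in T}\langle\theta,G\rangle$ for compact $T$. We use three standard facts (see Vershynin, 2018, and Boucheron, Lugosi and Massart, 2013).

- A $b$-Lipschitz map multiplies $\omega$ by at most $b$ (Sudakov–Fernique).
- $T$ is covered by at most $\exp\{C\omega(T)^2/\epsilon^2\}$ balls of radius $\epsilon$ centred in $T$ (Sudakov).
- A $b$-Lipschitz function $\Phi$ satisfies $Ee^{\Phi(G)}\le\exp\{E\Phi(G)+b^2/2\}$.

Since $\omega(H)\le L\sqrt{2\log n}$, the first fact gives $\omega:=\omega(\psi(H))\le CL\sqrt{\log n}$.

There is a constant $\sigma$ such that $E_{\theta'}\Phi(X-\mu(\theta'))\le E\Phi(\sigma G)$ for every convex $\Phi$. This is trivial in case (N). In case (B), a centred variable bounded by $b$ is dominated in the convex order by a random sign times $b$, and hence by $b\sqrt{\pi/2}\,G_1$. Apply this to one coordinate at a time. The first claim follows.

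For the second claim we may assume $\omega>0$. Cover $\psi(H)$ by at most $e^{C\omega}$ balls of radius $\sqrt\omega$. Let $T$ be the part of $\psi(H)$ in one ball, with centre $\theta'$. Convexity of $A$ gives $f(x,\theta)\le f(x,\theta')\exp\langle\theta-\theta',x-\mu(\theta')\rangle$. Therefore

$$
\int\sup_{\theta\in T}f(\cdot,\theta)\le E\exp\Big\{\sigma\sup_{\theta\in T}\langle\theta-\theta',G\rangle\Big\}\le\exp(\sigma\omega+\sigma^2\omega/2).
$$

Summing over the balls completes the proof.

(b) Partition $\mathbb R$ into finitely many intervals and choose a point in each. Let $[x]$ be the resulting coordinatewise rounding of $x$, with values in a finite grid $\Gamma$.

Let $U$ be uniform on $(0,1)^d$. Let $q_j(m_j)$ be the $U_j$-quantile of the $j$th coordinate of $[X]$ when $X\sim f(\cdot,\psi(m))$. The family is stochastically increasing, so each $q_j$ is nondecreasing. Hence $Q(m)=\sum_j\int_0^{m_j}q_j$ is convex, with subgradient $q(m)\in\Gamma$. The cell probabilities are continuous in $m$. Therefore, for almost every $U$, $Q$ is differentiable at the finitely many points $\nabla F(x)$, $x\in\Gamma$.

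Let $Q^*$ be the convex conjugate of $Q$; it is finite at $q(0)$. Let $x$ maximize $F-Q^*$ over $\Gamma$, and put $m=\nabla F(x)$ and $x'=q(m)$. Then $Q^*(x')=\langle m,x'\rangle-Q(m)$. By convexity of $F$,

$$
F(x')-Q^*(x')\ge F(x)-\langle m,x\rangle+Q(m)\ge F(x)-Q^*(x).
$$

Maximality of $x$ forces equality. So $x$ is a subgradient of $Q$ at $m$, which means $x=q(\nabla F(x))$.

Thus almost surely $q\circ\nabla F$ has a fixed point in $\Gamma$, and

$$
1\le\sum_{x\in\Gamma}P\{q(\nabla F(x))=x\}=\int f(y,\psi(\nabla F([y])))\,\nu^d(dy).
$$

Refine the partition so that $[y]\to y$. Since $\psi\circ\nabla F$ is bounded and continuous, dominated convergence gives the result. ∎

**A.2. Proof of Lemma 2.** Given the $\vartheta_i$, the coordinates of the $e_i$ are independent, centred and uniformly sub-Gaussian. Consider the variables $\langle e_i,e_j\rangle-V_i1\{i=j\}$ and $\langle e_i,\mu_j\rangle$. By Bernstein's inequality, each exceeds $C(\sqrt{dz}+z)$ in absolute value with probability at most $2e^{-z}$. There are $O(n^2)$ of them.

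A union bound, with $z$ a large multiple of $\log(nd)$, gives an event $\mathcal E$ on which all are $O(\Delta)$. Here we use $\log(nd)\le2d$. Expanding the square gives (2.8). Integrating the same union bound gives the moment estimate. ∎

**A.3. Proof of Theorem 3(a).** Put $k=\lceil1/r_n\rceil$, and let $u$ be uniform on $\{0,1/k,\dots,(k-1)/k\}^s$. Fix a point $a$ in the interior of $J$ and a small $\epsilon>0$.

For each coordinate $u^{(b)}$ of $u$, let $\lfloor d/(2s)\rfloor$ coordinates of $\vartheta(u)$ equal $a+\epsilon u^{(b)}$. At least $d/2$ coordinates $j$ remain. Let these equal $a+\epsilon\sigma_{uj}/k$, where the $\sigma_{uj}$ are independent random signs. For large $M$, every choice of signs gives a member of $\mathcal G_s$.

Since $g\ge k^{-s}f(\cdot,\vartheta(u_0))$, the Bayes risk of any estimator $\hat g$ is at least

$$
E\,\mathrm{KL}\{f(\cdot,\vartheta(u_0)),\hat g\}-s\log k .
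$$

Allow $\hat g$ to depend on $u_0,\dots,u_n$ as well. The expectation is then minimized by the posterior predictive density, which is a product over coordinates.

For a coordinate $j$ of the second kind, the corresponding factor is a mixture of the two laws $P_\pm$ with parameters $a\pm\epsilon/k$. Their total variation distance is at least $c\epsilon/k$. Let $W$ be the posterior weight of the wrong value of $\sigma_{u_0j}$. By Pinsker's and Jensen's inequalities, this coordinate contributes at least $c\epsilon^2k^{-2}(EW)^2$.

Now $EW$ is the error probability of a randomized test between $P_+$ and $P_-$. The test uses the observations with $u_i=u_0$, whose mean number is $nk^{-s}$. So the divergence between the two hypotheses is at most $C\epsilon^2nk^{-s-2}\le C\epsilon^2$. By Pinsker's inequality, $EW\ge1/4$ for small $\epsilon$.

The Bayes risk is therefore at least $cdr_n^2-s\log k$. By (4.2), $dr_n^2\ge n^{2/(2+s)}$, so the last term is negligible. ∎

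To prove the last claim of Remark 2, take $k=\lfloor d^{1/(2+s)}\rfloor$ instead. Replace the coordinates of the second kind by $\sqrt d/k$ times a standard basis vector, using a different one for each $u$. This is possible because $k^s\le d/2$ for large $d$, and the resulting density is in $\mathcal G_s$. The covariance matrix of this block has $k^s-1$ eigenvalues equal to $dk^{-s-2}\ge1$. The smallest divergence from $g$ to a normal density is thus

$$
\tfrac12\log\det\{I_d+\operatorname{cov}(\vartheta_0)\}-\mathcal I\ge\tfrac12(k^s-1)\log2-s\log k\ge c\,d^{s/(2+s)}.
$$

**A.4. Proof of Theorem 4.** By translation equivariance, take $g$ to be $N(0,I_d)$. Note that $\Delta=o(d)$. We first show that

$$
Y:=E\sum_iw_i^2\to(1-\gamma)_+\quad\text{whenever }h^2/h_c^2\to\gamma .\tag{A.1}
$$

The function $\Phi(t)=\log\sum_iK_i(X_0)$ is convex, and $\log\sum w_i^2=\Phi(2t)-2\Phi(t)$. Hence $\sum w_i^2$ is nondecreasing in $t$, and it suffices to treat $0<\gamma<\infty$.

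Put $t_c=h_c^{-2}$, which tends to zero, and define

$$
T_i=\|X_i\|^2-d-2\langle X_0,X_i\rangle,\qquad\zeta_i=-\frac{t_cT_i}{2\log n}.
$$

Then $w_i\propto n^{\beta\zeta_i}$ with $\beta=t/t_c\to1/\gamma$. Given $X_0$, the $T_i$ are independent, and for $z>-1$

$$
\log E(e^{-zT_1/2}\mid X_0)=\frac d2\{z-\log(1+z)\}+\frac{z^2\|X_0\|^2}{2(1+z)}.\tag{A.2}
$$

Along any sequence with $\|X_0\|^2/d\to1$, this gives $E(n^{b\zeta_1}\mid X_0)=n^{b^2+o(1)}$ for each real $b$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), $\zeta_1$ obeys a large deviation principle with speed $\log n$ and rate function $y^2/4$.

The number of $\zeta_i$ in a fixed nondegenerate interval is thus binomial with mean $n^{1-\inf y^2/4+o(1)}$, the infimum being over that interval. Apply Chebyshev's inequality to a fine partition of $[-2,2]$, and Markov's inequality outside it. This yields, in probability,

$$
\frac{\log\sum_in^{b\zeta_i}}{\log n}\to\max_{|y|\le2}\,(1-y^2/4+by).
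$$

The left side is convex in $b$. The limit is differentiable, with derivative $2\min(b,1)$ for $b>0$. The derivatives therefore converge locally uniformly, and $\sum w_i\zeta_i\to2\min(1/\gamma,1)$ in probability.

Exponentiating (A.2) and integrating over $X_0$ gives $En^{\pm\zeta_1}\le n^C$. So $\max_i|\zeta_i|$ is uniformly integrable. Since $4\log n=3dt_c^2$, we obtain

$$
E\sum_iw_iT_i=-3dt_c\{\min(1/\gamma,1)+o(1)\}.
$$

On the other hand, Gaussian integration by parts in $X_i$ gives

$$
Ew_iT_i=E\langle\nabla_{X_i}w_i,X_i-2X_0\rangle=-tE\,w_i(1-w_i)\langle X_i-X_0,X_i-2X_0\rangle .
$$

On $\mathcal E$ the last inner product is $3d+O(\Delta)$. Hence $E\sum w_iT_i=-3dt\{1-Y+o(1)\}$. Comparing the two expressions proves (A.1).

By (3.5), $E\|X_0-\hat m\|^2=d\{1+Y+o(1)\}$. If $h$ is bounded, then $Y\to1$. For the T-version, (3.4) and (2.6) then give

$$
R(h)/d\ge(1+t)^2\{1-o(1)\}-\tfrac12-\log(1+t)\ge\tfrac12-o(1).
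$$

Now let $h\to\infty$. By (3.6), $\Lambda(X_0)=d+o(d)$ on $\mathcal E$. So (2.5), (3.4) and (3.5) give, for every version,

$$
R(h)=dY/2+E\log Z_h+o(d).
$$

By (2.7), $E\log Z_h\le o(d)$. Since $R(h)\ge0$, this settles the case $\gamma\ge1$.

If $\gamma<1$, then $td/\log n\to\infty$. Put $x=X_1+X_0$, which is $N(X_1,I_d)$ given the data. Jensen's inequality gives

$$
E\log Z_h\ge-\tfrac12E\{\|x-\hat\theta_h(x)\|^2-d\}.
$$

On $\mathcal E$ we have $\|x-X_1\|^2=d+o(d)$, and $\|x-X_i\|^2=3d+o(d)$ uniformly in $i\ge2$. Hence $w_1(x)\to1$ and $\|x-\hat m(x)\|^2=d+o(d)$. Also $\hat p(x)\ge n^{-1}\exp[-t\{d+o(d)\}/2]$, so $\Lambda(x)\le o(d)$. By (2.5), $E\log Z_h\ge-o(d)$, which completes the proof. ∎
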